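\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\bal}{\mathsf{bal}}

\title{Anything Goes at Positive Interest Rates:\\
A Sonnenschein--Mantel--Debreu Theorem for Aiyagari Economies with General Concave Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what concavity of utility implies about aggregate capital supply in the Aiyagari model when the income process is unknown. Consider any compact set of prices at which the interest rate is positive and below the rate of time preference. We show that every positive continuous function of the interest rate and wages on this set is exactly a stationary capital supply. Households are ex ante identical and hold one safe asset. A single smooth, strictly concave utility, depending only on the discount factor, serves for all targets. Only the Markov chain of labor endowments varies; it has countably many states and unbounded endowments. If the utility may vary too, every target can be approximated uniformly with a finite chain whose histories of any given length are arbitrarily close in total variation to those of a prescribed finite calibration. This approximation survives weak entropy regularization. Consequently, with Cobb--Douglas production, any closed subset of a compact interval of such rates can be the set of equilibrium rates in that interval, and approximate market clearing with many sectors is PPAD-hard. The utilities are constructed for the purpose and do not have constant relative risk aversion.
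\end{abstract}

\section{Introduction}\label{sec:intro}

Heterogeneous agent models derive macroeconomic aggregates from the decisions of individual households. In the model of Aiyagari \cite{aiyagari}, households save against uninsurable income risk, and their average saving is the supply of capital. Firms turn that supply into an interest rate and a wage. Uniqueness of equilibrium, comparative statics and the convergence of numerical methods all depend on how supply responds to these prices.

Xu et al.\ \cite{xu} propose to learn the equilibrium from data. They treat the income process as unknown and replace a parametric utility by the shape constraint of concavity. Their algorithm alternates between the responses of households and firms, and its guarantee assumes Lipschitz constants small enough to make the resulting market map a contraction. This raises a basic question. If the utility is only known to be concave and the income process is unknown, what can be said about the market map?

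There is reason to expect some structure. All households share one discount factor and one utility function of one variable. They trade a single asset, and prices enter their problem only through the budget constraint. The Sonnenschein--Mantel--Debreu theorem \cite{sonnenschein,mantel,debreu} does not apply, because it is free to design general preferences over many goods. Indeed, the first proof that a canonical Aiyagari economy can have more than one steady state is recent. Walsh \cite{walsh} constructs an economy with at least three, using bounds that hold at negative interest rates.

We show that, at positive interest rates, concavity is compatible with every positive continuous supply function.

\medskip\noindent\textbf{Our contributions.}
All results concern compact sets of prices with $1<R<1/\gamma$, where $R$ is the gross interest rate and $\gamma\in(0,1)$ is any discount factor.
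\begin{itemize}
\item One smooth, strictly concave utility generates every positive continuous function of the interest rate and wages as an exact stationary supply, as a countable income chain varies (Theorem~\ref{thm:exact}).

\item If the utility may also vary, finite income chains approximate every such function. The chain can be made statistically close to any given finite calibration, with bounds on income and wealth that do not depend on the accuracy. The approximation also holds for the quantal response policies of \cite{xu} at small temperatures (Theorem~\ref{thm:finite}).

\item With a standard technology, the market map on this range can be any positive continuous map, and its equilibria there can form any closed set. Income panels give no guarantee uniform over such economies, and approximate market clearing with many sectors is PPAD-hard (Corollaries~\ref{cor:map}--\ref{cor:ppad}).

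\item The proofs use income risk to make an optimizing household evaluate a logical formula in the prices. Simultaneous risks give an OR and successive risks give an AND. Compound interest then magnifies the answer, which is stored in the household's wealth.
\end{itemize}
Our utilities have narrow regions of very high risk aversion, and our chains contain rare transitions. We make no claim about constant relative risk aversion (CRRA).

\medskip\noindent\textbf{Notation.}
We write $x_+=\max\{x,0\}$, $\one$ for the all-ones vector, and $|I|$ for the length of an interval $I$. A prime on a concave function denotes its right derivative.

\section{Preliminary}\label{sec:prelim}

\subsection{Heterogeneous agent model}

Fix $\gamma\in(0,1)$. There are $m\ge1$ types of labor, with $m=1$ in the classical model. A \emph{market condition} is a pair $z=(R,\omega)$ of a gross interest rate and a wage vector in
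\[
\cZ_m=(1,1/\gamma)\times(\RR_+^m\setminus\{0\}).
\]
Throughout, $r=R-1$ and $w=\|\omega\|_1$.

\paragraph{Households.}
A \emph{utility} is a concave, strictly increasing, Lipschitz function $u$ on $[0,\infty)$ with $u(0)=0$. We call it \emph{smooth} if it is $C^\infty$ and $u''<0$ everywhere.

An \emph{income process} is an irreducible, positive recurrent Markov chain on a finite or countable set $S$, together with labor endowments $\ell:S\to(0,\infty)^m$. We write $P$ for its transition matrix and $\pi$ for its stationary law. The mean endowment $L=\sum_s\pi(s)\ell(s)$ must be finite. We also require $\ell$ to be injective, so that the endowment is itself Markov. Neither $P$ nor $\ell$ depends on $z$.

Income in state $s$ is $y_s=\langle\omega,\ell(s)\rangle$. A household with cash $x_t$ saves $a_t\in[0,x_t]$, consumes the rest, and starts the next period with $x_{t+1}=Ra_t+y_{s_{t+1}}$. It maximizes $\EE\sum_t\gamma^tu(x_t-a_t)$. The Bellman equation is
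\begin{equation}\label{eq:bellman}
\begin{gathered}
V_s(x)=\max_{0\le a\le x}Q_s(x,a),\qquad Q_s(x,a)=u(x-a)+W_s(a),\\
W_s(a)=\gamma\sum_{s'}P(s,s')V_{s'}(Ra+y_{s'}).
\end{gathered}
\end{equation}
For smooth $u$ the maximizer is unique. If the optimal chain $(x_t,s_t)$ has a unique stationary law, the \emph{capital supply} $A(z)$ is the mean saving under that law.

\paragraph{Firms.}
Let $F(K,N)$ be output including undepreciated capital. We assume that $F$ is $C^2$ with constant returns to scale, $F_N>0$ and $F_{KK}<0$. The Cobb--Douglas technology $K^\alpha N^{1-\alpha}+(1-\delta)K$ is an example. With one unit of labor, competitive prices are $\mathsf R(K)=F_K(K,1)$ and $\mathsf w(K)=F_N(K,1)$. The wage is strictly increasing, since $\mathsf w'=-KF_{KK}$. Fix a nondegenerate compact interval $I\subset(0,\infty)$ on which $1<\mathsf R<1/\gamma$.

\paragraph{The market map.}
In an economy with $d$ sectors, each sector uses $F$ with its own capital and its own type of labor. A unit population of households saves in the capital of sector $i$. It has its own income process and supplies labor to a specified set of sectors. Total labor in each sector is one.

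Given $K\in I^d$, let $\cM(K)_i$ be the capital supply of population $i$ at the rate $\mathsf R(K_i)$ and the wages $\mathsf w(K_j)$. The \emph{stationary equilibria} in $I^d$ are the fixed points of $\cM$. For $d=1$ this is Aiyagari's model. The update $K\mapsto\cM(K)$ is the alternation between households and firms in \cite{xu}, with exact best responses.

\subsection{Quantal response}

Given a temperature $\zeta>0$ and an asset cap $\bar a$, the regularized household of \cite{xu} draws its saving from the density proportional to $\exp(Q_s(x,a)/\zeta)$ on $[0,\min\{x,\bar a\}]$. Here we take the regularizer to be Shannon entropy. Our caps never bind for an optimizing household, so they do not change $Q$. We write $A^\zeta(z)$ for the stationary mean saving. A \emph{quantal response equilibrium} is a fixed point of the market map formed from $A^\zeta$.

\section{A Programmable Income Process}\label{sec:construction}

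Fix a compact set $Z\subset\cZ_m$, a continuous target $f:Z\to(0,\infty)$ and an accuracy $\eps\in(0,1)$. Also fix a finite income process $(S^\circ,P^\circ,\ell^\circ)$, called the \emph{benchmark}, with stationary law $\pi^\circ$ and mean $L$. By Tietze's theorem we may enlarge $Z$, without changing $\max f$, to a \emph{box}
\[
Z=\{(R,\omega)\in\cZ_m:\ R_-\le R\le R_+,\ w_-\le w\le w_+\},
\]
where $1<R_-<R_+<1/\gamma$ and $0<w_-<w_+$. Put $\bar\gamma=\gamma R_+<1$.

In this section, states may share an endowment, and the utility is piecewise linear with
\begin{equation}\label{eq:u}
u'=\Lambda\ \text{ on }[0,c_0),\qquad u'=1\ \text{ on }[c_0,c_1),\qquad u'=\mu\ \text{ on }[c_1,\infty),
\end{equation}
where $\Lambda>1>\mu>0$. Both simplifications are removed in Appendix~\ref{app:finite}. Every inequality used to choose a constant below is required on all of $Z$.

\paragraph{Disasters.}
The chain has a reset state $o$ with high income. A \emph{disaster} of length $h$ is a deterministic string of $h$ states, with incomes $y_1,\dots,y_h$, followed by $o$. It is \emph{low} if all these incomes are below $c_0$, and \emph{high} if they all lie in $[c_0,c_1)$. Put $\kappa=c_0$ in the first case and $\kappa=c_1$ in the second. The \emph{target} of the disaster is
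\[
\tau(z)=\sum_{k=1}^hR^{-k}(\kappa-y_k),
\]
the saving needed to consume $\kappa$ throughout it.

\paragraph{A wealth trap.}
Let $e_0$ be the smallest coordinate of any benchmark endowment. Choose $c_0$ above all benchmark incomes and so large that
\[
b_0(z):=\frac{c_0-e_0w}{r}>\max f.
\]
A household that earns $e_0w$ and consumes $c_0$ follows $a\mapsto b_0+R(a-b_0)$. Thus $b_0$ is an unstable threshold. We use one low disaster, consisting of $h_0$ periods with endowment $e_0\one/2$. Choose $h_0$ so large that its target satisfies
\[
b_0<\tau_*:=\frac{(c_0-e_0w/2)(1-R^{-h_0})}{r}<\frac{c_0}{r}.
\]
Under the threat of this disaster, wealth above $b_0$ will move to $\tau_*$, and wealth below $b_0$ will move to zero.

\paragraph{Tests.}
Choose $e_1$, $c_1$ and $e_2$, in this order, so that
\begin{equation}\label{eq:scales}
y:=e_1w\ge\frac{2Rc_0}{r},\qquad c_1>2y,\qquad e_2w>\frac{Rc_1}{r}.
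\end{equation}
In particular, $(c_1-y)/R>c_0/r$. States with endowment $e_2\one$ are called \emph{rich}. Define
\begin{equation}\label{eq:b}
b_t=\frac{c_1-y+b_{t-1}}{R},\qquad t\ge1.
\end{equation}
A household that saves $b_t$, and then earns $y$ and consumes $c_1$ for $t$ periods, ends exactly at $b_0$. The next lemma, proved in Appendix~\ref{app:tests}, places targets above or below this path according to the prices.

\begin{lemma}\label{lem:tests}
Let $Z^+,Z^-\subset Z$ be disjoint compact sets. For every sufficiently large $T$ there are nonempty finite sets $\cD_0,\dots,\cD_T$ of high disasters, with endowments in $[e_1/2,3e_1/2]^m$, with the following property. If $\tau_t(z)$ is the largest target in $\cD_t$, then $\tau_0=(c_1-y)/R$ and
\[
\min_{0\le t\le T}(\tau_t-b_t)>0\ \text{ on }Z^+,\qquad
\min_{1\le t\le T}(\tau_t-b_t)<0\ \text{ on }Z^-.
\]
\end{lemma}

\paragraph{The chain.}
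Put $\bar a=\max\{c_1/(R_--1),\,e_2+1\}$. Choose an integer $J$ and $\eta\in(0,\eps/2)$ with $\bar a(1/J+\eta)<\eps/4$. For $j=1,\dots,J$, apply Lemma~\ref{lem:tests}, with a common $T$, to
\[
Z_j^+=\{f/\tau_*\ge j/J\},\qquad Z_j^-=\{f/\tau_*\le(j-1)/J\}.
\]
This gives sets $\cD_{j,t}$ with largest targets $\tau_{j,t}$. Let $D$ bound the sizes of these sets, and let $\bar h$ bound the lengths of their disasters. Put $M=2\gamma^{-h_0}$ and $M'=1+(M+1)/(1-\bar\gamma)$. Then choose $\mu,q>0$ with
\begin{equation}\label{eq:params}
\mu<\frac{\gamma^{\bar h}}{2D},\qquad q<\frac12,\qquad qM'<(1-\bar\gamma)\mu.
\end{equation}
The last parameter is a small probability $p$, and we set $\Lambda=M/p$. None of the earlier constants depends on $p$. The chain consists of the disaster states and the states in Table~\ref{tab:chain}. It is finite and irreducible.

\begin{table}[ht]
\centering\small
\caption{The income process. Here $1\le j\le J$ and $0\le t\le T$, and $(j,-1)$ means $\wait$.}
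\label{tab:chain}
\begin{tabular}{llp{8.2cm}}
\toprule
State & Endowment & Next state\\
\midrule
$o$ & $e_2\one$ & Uniform on $\{(1,T),\dots,(J,T),o'\}$.\\[2pt]
$(j,t)$ & $e_2\one$ if $t=T$, else $e_1\one$ & $(j,t-1)$ with probability $q$; otherwise a uniformly chosen disaster from $\cD_{j,t}$.\\[2pt]
$\wait$ & $e_0\one$ & The low disaster with probability $p$; a draw from $\pi^\circ$ with probability $\sqrt p$; otherwise $\wait$.\\[2pt]
$s\in S^\circ$ & $\ell^\circ(s)$ & The low disaster with probability $p$; otherwise a draw from $P^\circ(s,\cdot)$.\\[2pt]
$o'$ & $e_2\one$ & $\bal$.\\[2pt]
$\bal$ & $\ell_{\bal}$ & $\bal$ or $o$, with probabilities chosen so that $\pi(\bal)=\eta$.\\
\bottomrule
\end{tabular}
\end{table}

Between two visits to $o$, the expected time in $S^\circ$ is of exact order $1/p$. The expected time outside $S^\circ\cup\{\bal\}$ is $O(p^{-1/2})$. Hence $\pi(\bal)=\eta$ can be arranged for small $p$, and
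\begin{equation}\label{eq:mass}
\pi(S^\circ)\to1-\eta\quad\text{as }p\to0.
\end{equation}
The law $\pi$ conditioned on $S^\circ$ is $\pi^\circ$, because the chain enters with law $\pi^\circ$ and leaves at a constant rate.

The state $\bal$ only balances the mean endowment. Let $L_p$ be the mean endowment conditional on being elsewhere, and set $\ell_{\bal}=L+(1-\eta)(L-L_p)/\eta$. The overall mean is then exactly $L$. Since $L_p\to L$, we have $\ell_{\bal}\in(0,e_2)^m$ for small $p$.

\section{Theoretical Results}\label{sec:results}

We first state what the construction gives after smoothing. All proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Approximation near any benchmark]\label{thm:finite}
Let $Z\subset\cZ_m$ be compact, let $f:Z\to(0,\infty)$ be continuous, and fix a finite benchmark income process. For every $\eps>0$ and $n\ge1$ there are a smooth utility and a finite income process, with the same mean endowment as the benchmark, such that:
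\begin{enumerate}
\item[(i)] The stationary law is unique at every $z\in Z$. The supply $A$ is continuous, and $|A-f|<\eps$ on $Z$.
\item[(ii)] The stationary law of $n$ consecutive endowments is within $\eps$ in total variation of its law under the benchmark.
\item[(iii)] All endowments, and all optimal savings at prices in $Z$, are bounded by a constant $\bar a$ that depends only on $Z$, $\max f$ and the benchmark.
\item[(iv)] With the cap $\bar a$ and every sufficiently small $\zeta>0$, the supply $A^\zeta$ is well defined and continuous, and $|A^\zeta-f|<\eps$ on $Z$.
\end{enumerate}
The same utility and cap can be used for any finite family of targets on $Z$.
\end{theorem}

Allowing countably many income states removes the error and lets us fix the utility once and for all.

\begin{theorem}[Exact representation]\label{thm:exact}
For every $\gamma\in(0,1)$ there is a bounded smooth utility $u_\gamma$ with the following property. Let $m\ge1$ and $L\in(0,\infty)^m$, let $Z\subset\cZ_m$ be compact, and let $f:Z\to(0,\infty)$ be continuous. Then there is a countable income process with mean endowment $L$ such that, under $u_\gamma$, the stationary law is unique at every $z\in Z$ and
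\[
A(z)=f(z)\qquad\text{for all }z\in Z.
\]
For every $\eps>0$ there is also a finite income process with mean $L$ for which $|A-f|<\eps$ on $Z$ under $u_\gamma$.
\end{theorem}

The endowments in the exact representation are unbounded. The restriction to $R>1$ cannot simply be dropped: for $R<1$, nonnegative consumption forces $A\le\langle\omega,L\rangle/(1-R)$. Nor does the conclusion hold for every utility, since CRRA supply is homogeneous of degree one in wages \cite{acikgoz}.

For the following consequences, fix any $F$ and $I$ as in Section~\ref{sec:prelim}.

\begin{corollary}[Market maps and equilibrium sets]\label{cor:map}
Let $d\ge1$. Every continuous map $I^d\to(0,\infty)^d$ is the market map of a $d$-sector economy with utility $u_\gamma$ and countable income processes. Every closed subset of $I^d$ is the set of stationary equilibria in $I^d$ of such an economy.

For every $k$ there is also a one-sector economy, with smooth utility and a finite income process, that has at least $k$ stationary equilibria in $I$. It has at least $k$ quantal response equilibria at every sufficiently small temperature.
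\end{corollary}

In particular, a one-sector Cobb--Douglas economy can have an interval or a Cantor set of steady states in $I$. The alternation between households and firms can be any continuous dynamical system on $I$, including the tent map. So the contraction hypothesis of \cite{xu} does not follow from concavity, even with weak regularization.

\begin{corollary}[Income panels]\label{cor:learn}
Let $n\ge1$ and $0<\eps<\min\{1,|I|/2\}$. There are two one-sector economies with the same smooth utility and finite income processes, each with an equilibrium in $I$, for which the following holds. Take any estimator that knows $u$, $\gamma$ and $F$ and observes $n$ independent stationary endowment histories of length $n$. In one of the two economies, with probability at least $(1-\eps)/2$, its output is at distance at least $|I|/2-\eps$ from every equilibrium in $I$.
\end{corollary}

This concerns stationary panels. It does not apply to the exploratory data with a fixed coverage constant assumed in \cite{xu}.

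\begin{corollary}[Computational hardness]\label{cor:ppad}
There is a finite list of finite income processes, depending only on $\gamma$, $F$ and $I$, for which the following problem is PPAD-hard. The input is a $d$-sector economy with utility $u_\gamma$, in which each population uses a process from the list and works in at most three sectors. The task is to find $K\in I^d$ with $\|\cM(K)-K\|_\infty\le|I|/20$, given that such a point exists.
\end{corollary}

\section{Related Work}\label{sec:related}

The Aiyagari model with Cobb--Douglas production has a unique steady state under CRRA utility with risk aversion at most one \cite{light}; see also \cite{achdou} and the survey \cite{todawalsh}. A\c{c}\i kg\"oz \cite{acikgoz} and Walsh and Young \cite{walshyoung} give numerical examples of multiplicity. Walsh \cite{walsh} proves that at least three steady states can occur, and reports that the search in \cite{walshyoung} never found more than three. He conjectures that multiplicity requires negative interest rates. Corollary~\ref{cor:map} gives arbitrary multiplicity at positive rates for general concave utility, but does not settle his conjecture, which concerns CRRA. For Huggett economies, Toda \cite{toda} proves multiplicity under constant absolute risk aversion. H\"ofer \cite{hofer} obtains arbitrarily many equilibria in a continuous-time Huggett model with government deficits and negative rates. He also shows that CRRA supply can be nonmonotone.

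The classical representation theorems for excess demand are due to Sonnenschein, Mantel and Debreu \cite{sonnenschein,mantel,debreu}, and Mas-Colell \cite{mascolell} treats equilibrium sets. Kirman and Koch \cite{kirman} obtain identical preferences by placing consumers at different income levels. We use their idea to pass from Theorem~\ref{thm:finite} to Theorem~\ref{thm:exact}. Boldrin and Montrucchio \cite{boldrin} represent arbitrary smooth maps as optimal growth policies, choosing both the return function and a small discount factor. Here the discount factor and the technology are given. We know of no earlier representation theorem for stationary supply in the Aiyagari model.

Several ingredients are familiar. Disaster income states drive examples in \cite{acikgoz,walsh,hofer}. Unstable wealth thresholds appear in models of poverty traps \cite{galor}, and regeneration is used for saving problems in \cite{foss}. The two covering steps in Lemma~\ref{lem:tests} come from the lattice proof of the Stone--Weierstrass theorem \cite{stone}. Our hardness result is a reduction from \textsc{Pure-Circuit} \cite{pure}.

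\section{Conclusion}

On compact sets of prices with $1<R<1/\gamma$, identical households with a concave utility can generate every positive continuous capital supply. Guarantees of uniqueness or of convergence of the market iteration therefore need further assumptions on utility or income risk. Our construction suggests examining bounds on the variation of risk aversion and on the rarity of income transitions. Characterizing the supply functions attainable with CRRA utility is left open.

\appendix

\section{Proof of Main Results}\label{app:main}

General facts about the household problem are collected in Appendix~\ref{app:support}. They do not depend on anything in this appendix.

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

We start from the economy of Section~\ref{sec:construction}. Its optimal decisions are described by the following lemma, proved in Appendix~\ref{app:policy}. Put
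\[
k_0=\left\lceil\frac{\log\Lambda}{\log(1/\bar\gamma)}\right\rceil,\qquad \theta=b_0(1-R^{-k_0})<b_0.
\]

\begin{lemma}\label{lem:policy}
At every $z\in Z$, every optimal saving $a$ at cash $x$ satisfies the following.
\begin{enumerate}
\item[(a)] In every state $a\le c_1/r$, and in state $o$ we have $a=0$.
\item[(b)] In $S^\circ\cup\{\wait\}$, if $x<c_1$, then $a=\min\{(x-c_0)_+,\tau_*\}$.
\item[(c)] In state $(j,t)$, put $\hat a=\min\{(x-c_1)_+,\tau_{j,t}\}$. If $t\ge1$, then $a=\hat a$. If $t=0$, then $\hat a\le a\le\max\{\hat a,\theta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Step 1: the tests.}
By Lemma~\ref{lem:tests} and compactness, there is $\delta>0$, independent of $p$, with three properties:
\begin{itemize}
\item $\delta\le b_t$ on $Z$ for all $t\le T$;
\item on $Z_j^+$, we have $\tau_{j,t}\ge b_t+\delta$ for all $t$;
\item at each point of $Z_j^-$, we have $\tau_{j,t}\le b_t-\delta$ for some $t\ge1$.
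\end{itemize}
Follow a household through $(j,T),\dots,(j,0)$, and let $a_{(t)}$ be its saving in $(j,t)$. The first state is rich and all targets are below $c_1/r$, so $a_{(T)}=\tau_{j,T}$. By \eqref{eq:b}, the cash $x$ in $(j,t-1)$ satisfies
\[
x-c_1=b_{t-1}+R(a_{(t)}-b_t),\qquad 1\le t\le T.
\]
On $Z_j^+$, Lemma~\ref{lem:policy}(c) and induction give $a_{(t)}\ge b_t+\delta$ for all $t$. On $Z_j^-$, the inequality $a_{(t)}\le b_t-\delta$ holds for some $t\ge1$ and persists down to $t=1$. Therefore
\begin{equation}\label{eq:bit}
a_{(0)}\ge b_0+\delta\ \text{ on }Z_j^+,\qquad
a_{(0)}\le b_0-\min\{\delta,b_0R^{-k_0}\}\ \text{ on }Z_j^-.
\end{equation}

\emph{Step 2: the trap.}
At every $z\in Z$, both $a_{(0)}$ and $\tau_*$ are at most $(c_1-y)/R$. Incomes in $S^\circ\cup\{\wait\}$ are below $c_0<y$. So cash stays below $c_1$ while the household is in this set, and Lemma~\ref{lem:policy}(b) applies. In $\wait$, savings evolve by
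\[
a\mapsto\min\{(b_0+R(a-b_0))_+,\ \tau_*\}.
\]
We have $k_0=O(\log(1/p))$ and $R\ge R_->1$. Hence \eqref{eq:bit} gives $k_1=O(\log(1/p))$, independent of $z$, such that after $k_1$ periods in $\wait$ the saving is $\tau_*$ on $Z_j^+$ and $0$ on $Z_j^-$. Both values are preserved in benchmark states, because there $y_s<c_0$ and $r\tau_*+y_s>c_0$. At all prices, savings in benchmark states lie in $[0,\tau_*]$.

\emph{Step 3: averaging.}
A \emph{cycle} runs from one visit to $o$ to the next. For any optimal plan, consider the ratio
\begin{equation}\label{eq:cycle}
\frac{\EE[\text{sum of savings over a cycle}]}{\EE[\text{length of a cycle}]}.
\end{equation}
Condition on the cycle reaching $S^\circ$. The index $j$ is then uniform, since all $J$ sequences of tests have the same length. The index, the time in $\wait$ and the time in $S^\circ$ are independent. The time in $\wait$ is less than $k_1$ with probability at most $k_1(p+\sqrt p)\to0$.

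A given $z$ lies in $Z_j^+$ for $\lfloor Jf/\tau_*\rfloor$ indices, and outside $Z_j^-$ for $\lceil Jf/\tau_*\rceil$ indices. So the average saving over the time spent in $S^\circ$ is within $\tau_*/J+o(1)$ of $f(z)$. Both $f$ and all savings lie in $[0,\bar a]$. By \eqref{eq:mass}, the ratio \eqref{eq:cycle} differs from $f(z)$ by at most $\bar a(1/J+\eta)+o(1)$, uniformly over $z$ and optimal plans. For small $p$ this is at most $\eps/2$.

A stationary history of length $n$ stays in $S^\circ$ with probability $\pi(S^\circ)(1-p)^{n-1}\to1-\eta$. Conditional on this event, it has exactly the benchmark law. This gives (ii) for small $p$. Fix such a $p$.

\emph{Step 4: smoothing.}
Let $\chi$ be a smooth probability density supported in $(0,1)$. For $\xi>0$, define $u_\xi(0)=0$ and
\[
u_\xi'(c)=\int u'(c+\xi t)\chi(t)\,dt+\xi e^{-c}.
\]
This is a smooth utility with $|u_\xi-u|\le(\Lambda+1)\xi$. Moreover, $u_\xi'>\mu$ everywhere and $u_\xi'(c_1)\le\mu+\xi$.

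We also perturb the endowments outside $S^\circ$ by at most $\xi$, keeping the mean fixed and making $\ell$ injective. This is possible because each coincidence of endowments excludes only a proper affine subset of the mean-preserving perturbations. Property (ii) is unaffected.

Take $\xi$ so small that endowments remain positive, rich incomes still exceed $Rc_1/r$, and $\bar\gamma(\mu+\xi)<\mu$. Lemma~\ref{lem:marginal}(c), with $(c,a)=(c_1,c_1/r)$, gives $V_s'(Rc_1/r)\le\mu+\xi$ and $W_s'(c_1/r)<\mu$ for all $s$. The second inequality bounds savings by $c_1/r$ and proves (iii). All successors of $o$ are rich, so the first gives
\begin{equation}\label{eq:reset}
\sup_{z\in Z}W_o'(0)\le\bar\gamma(\mu+\xi)<\mu=\inf_cu_\xi'(c).
\end{equation}
Thus the household never saves in $o$. By Lemma~\ref{lem:renewal}, the stationary law is unique and the supply $A_\xi$ equals \eqref{eq:cycle}.

Suppose that $|A_{\xi_i}(z_i)-f(z_i)|\ge\eps$ along sequences $\xi_i\to0$ and $z_i\to z$. A cycle has countably many finite histories, and their probabilities do not depend on $i$. Pass to a subsequence along which the saving after each history converges. By Lemma~\ref{lem:dp}, the limits are optimal decisions in the piecewise linear economy at $z$. The sum of savings is at most $\bar a$ times the cycle length, so dominated convergence applies to \eqref{eq:cycle}. This contradicts Step~3.

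Hence $|A_\xi-f|<\eps$ on $Z$ for small $\xi$, and we fix such a $\xi$. The same limiting argument with $\xi$ fixed, and uniqueness of the optimal decisions, shows that $A=A_\xi$ is continuous. This proves (i).

\emph{Step 5: quantal response.}
With the cap $\bar a$, cash after the first period lies in a compact interval $X\subset(0,\infty)$ independent of $z$. For $\zeta>0$, the chain on $X\times S$ is Feller, so it has a stationary law. In state $o$ the density of saving is bounded below on a fixed interval, and $o$ is reached from every state. The chain is therefore irreducible in the sense of \cite{meyn}, and its stationary law is unique.

The transition kernel is weakly continuous jointly in $(\zeta,z,x)$. This includes $\zeta=0$, where we use the optimal policy, because $Q$ is jointly continuous and has a unique maximizer. Weak limits of stationary laws are thus stationary for the limiting parameters. By uniqueness, $A^\zeta(z)$ is continuous on $[0,1]\times Z$, with $A^0=A$. Part (iv) follows from (i) and compactness.

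Finally, each constant was only required to be sufficiently large or sufficiently small given the earlier ones. The constants can therefore be chosen in common for finitely many targets.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:policy}}\label{app:policy}

Here $u$ is given by \eqref{eq:u}. By Lemmas~\ref{lem:dp} and \ref{lem:marginal}, in every state,
\begin{equation}\label{eq:rich}
\mu\le V_s'\le\Lambda,\qquad V_s'=\mu\ \text{ on }[Rc_1/r,\infty),\qquad W_s'(c_1/r)\le\bar\gamma\mu.
\end{equation}
We first bound the marginal value of saving for a disaster.

\begin{lemma}\label{lem:disaster}
Consider a disaster with length $h$, target $\tau$ and first state $s$. Put $(\kappa,\beta_1,\beta_2)=(c_0,\Lambda,1)$ if it is low, and $(\kappa,\beta_1,\beta_2)=(c_1,1,\mu)$ if it is high. Then $\Delta(a)=\gamma RV_s'(Ra+y_s)$ satisfies
\[
\Delta\le\bar\gamma\beta_1\ \text{ on }[0,\infty),\qquad
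\Delta\ge\gamma^h\beta_1\ \text{ on }[0,\tau),\qquad
\Delta\le\bar\gamma\beta_2\ \text{ on }[\tau,\infty).
\]
\end{lemma}

\begin{proof}
We use induction on $h$. For the empty disaster, take $s=o$ and $\tau=0$. Then $\Delta\equiv\gamma R\mu$ by \eqref{eq:rich}, and the claims hold.

For $h\ge1$, let $\widetilde\Delta$ and $\tilde\tau$ belong to the disaster with its first state removed. Then $W_s'=\widetilde\Delta$ and $R\tau+y_s=\kappa+\tilde\tau$. Lemma~\ref{lem:marginal}(a) gives
\[
V_s'(y_s)\le\max\{u'(y_s),\widetilde\Delta(0)\}\le\beta_1,\qquad
V_s'(\kappa+\tilde\tau)\le\max\{u'(\kappa),\widetilde\Delta(\tilde\tau)\}\le\beta_2.
\]
Lemma~\ref{lem:marginal}(b) gives $V_s'\ge\gamma^{h-1}\beta_1$ on $[0,\kappa+\tilde\tau)$. Multiply these bounds by $\gamma R\in[\gamma,\bar\gamma]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
The derivative of $Q_s(x,\cdot)$ is $W_s'(a)-u'(x-a)$ almost everywhere. We determine its sign.

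\emph{Part (a).} By \eqref{eq:rich}, the derivative is negative for $a>c_1/r$. All successors of $o$ are rich, so $W_o'\equiv\gamma R\mu<\mu$.

\emph{Part (b).} Let $H=S^\circ\cup\{\wait\}$, and let $\Delta$ belong to the low disaster. For $s\in H$,
\begin{equation}\label{eq:hold}
W_s'(a)=p\Delta(a)+\gamma R\sum_{s'\in H}P(s,s')V_{s'}'(Ra+y_{s'}).
\end{equation}
For $a<\tau_*$, this is at least $p\gamma^{h_0}\Lambda=2$.

Put $\psi=\max_{s\in H}W_s'(\tau_*)$. For $s'\in H$ we have $R\tau_*+y_{s'}\ge c_0+\tau_*$, so Lemma~\ref{lem:marginal}(a) gives $V_{s'}'(R\tau_*+y_{s'})\le\max\{1,\psi\}$. Since $\Delta(\tau_*)\le\bar\gamma$, equation \eqref{eq:hold} yields $\psi\le\bar\gamma\max\{1,\psi\}$. Hence $\psi<1$. Also $W_s'\le\bar\gamma\Lambda<\Lambda$ everywhere.

Now let $x<c_1$. Below $\min\{(x-c_0)_+,\tau_*\}$, marginal utility is $1$ and the derivative is positive. Above $\tau_*$, marginal utility is at least $1$ and the derivative is negative. Above $(x-c_0)_+$, marginal utility is $\Lambda$ and the derivative is again negative. This proves (b).

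\emph{A bound just below the threshold.} A household might anticipate the trap and save its way above $b_0$. We show that discounting prevents this. Let $\alpha_k=b_0(1-R^{-k})$ for $k\ge0$, so that $R\alpha_{k+1}+e_0w=c_0+\alpha_k$. Put $\psi_k=\max_{s\in H}V_s'(R\alpha_k+e_0w)$. Incomes in $H$ are at least $e_0w$, and $p\Delta\le p\Lambda=M$. Lemma~\ref{lem:marginal}(a) and \eqref{eq:hold} give
\[
\psi_{k+1}\le\max\Big\{1,\ \max_{s\in H}W_s'(\alpha_k)\Big\}\le1+M+\bar\gamma\psi_k.
\]
Since $\psi_0\le\Lambda$ and $\bar\gamma^{k_0}\Lambda\le1$, we get $\psi_{k_0}\le M'$. Thus
\begin{equation}\label{eq:theta}
V_{\wait}'(Ra+e_0w)\le M'\qquad\text{for all }a\ge\theta.
\end{equation}

\emph{Part (c).} Fix $j$, and put $\theta_0=\theta$ and $\theta_t=0$ for $t\ge1$. Write
\[
W_{(j,t)}'=(1-q)\overline\Delta_t+qC_t.
\]
Here $\overline\Delta_t$ is the average of $\Delta$ over $\cD_{j,t}$, and $C_t(a)=\gamma RV_s'(Ra+y_s)$ with $s=(j,t-1)$.

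We claim that $C_t\le M'$ on $[\theta_t,\infty)$. For $t=0$ this follows from \eqref{eq:theta}. If the claim holds for $t$, then Lemma~\ref{lem:disaster} and \eqref{eq:params} give
\begin{align*}
W_{(j,t)}'(a)&\ge\gamma^{\bar h}/(2D)>\mu &&\text{for }a<\tau_{j,t},\\
W_{(j,t)}'(a)&\le\bar\gamma+qM'<1 &&\text{for }a\ge\theta_t,\\
W_{(j,t)}'(a)&\le\bar\gamma\mu+qM'<\mu &&\text{for }a\ge\max\{\theta_t,\tau_{j,t}\}.
\end{align*}
By \eqref{eq:scales}, $y\ge c_0+\theta_t$. The second bound and Lemma~\ref{lem:marginal}(a) therefore give $V_{(j,t)}'(y)\le1$. If $t<T$, it follows that $C_{t+1}\le1$ on $[0,\infty)$, which completes the induction.

For $a<\hat a$, consumption exceeds $c_1$, so the first bound makes the derivative positive. For $a>\max\{\hat a,\theta_t\}$, either consumption is below $c_1$ or $a>\tau_{j,t}$. The second or third bound, respectively, makes the derivative negative. This proves (c).
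\end{proof}

\subsection{Proof of Lemma~\ref{lem:tests}}\label{app:tests}

\begin{proof}
\emph{Separating two prices.}
We first find $t_0$ such that any distinct $z,z'\in Z$ admit a high disaster with
\begin{equation}\label{eq:separate}
\tau(z)>b_{t_0}(z),\qquad \tau(z')<b_{t_0}(z').
\end{equation}
Use the coordinates $v=\omega/w$, $\rho=1/R$ and $\sigma=1/w$. They range over the product of a simplex and two compact intervals.

Let $t\ge2$, $\alpha\in\RR^m$ and $\alpha_0\in\RR$. Consider a disaster of length $t$ or $t+1$ whose first endowment is $e_1\one-\alpha$, whose second is $(e_1-\alpha_0)\one$, and whose others are $e_1\one$. If $\|\alpha\|_\infty,|\alpha_0|\le e_1/2$, it is high by \eqref{eq:scales}. Since $b_t=\sum_{k=1}^t\rho^k(c_1-y)+\rho^tb_0$, we have
\begin{equation}\label{eq:difference}
\frac{\tau-b_t}{\rho w}=\langle v,\alpha\rangle+\rho\alpha_0+\rho^{t-1}G_\pm(\rho,\sigma).
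\end{equation}
The minus sign corresponds to length $t$ and the plus sign to length $t+1$, where
\[
G_-=-\frac{c_0\sigma-e_0}{r},\qquad
G_+=\rho(c_1\sigma-e_1)-\frac{c_0\sigma-e_0}{r}.
\]
The function $G_-$ is strictly decreasing in $\sigma$. The function $G_+$ is strictly increasing in $\sigma$, because $c_1/R>c_0/r$.

Put $\lambda=e_1/8$. As $\rho\le1/R_-<1$, we can fix $t=t_0$ so large that both functions $\rho^{t-1}G_\pm$ are bounded by $\lambda$ in absolute value and are $(\lambda/2)$-Lipschitz in $\rho$.

Given $z\ne z'$, choose the plus sign if $\sigma\ge\sigma'$ and the minus sign otherwise. Let $(\nu,\nu_0)$ be the Euclidean unit vector in the direction $(v-v',\rho-\rho')$, or zero if this difference vanishes. Define a function on $Z$ by
\[
\Phi=\lambda\langle v,\nu\rangle+\lambda\rho\nu_0+\rho^{t_0-1}G_\pm.
\]
Moving $(v',\rho')$ to $(v,\rho)$ raises $\Phi$ by at least $(\lambda/2)\|(v-v',\rho-\rho')\|_2$. Moving $\sigma'$ to $\sigma$ raises it strictly unless $\sigma=\sigma'$. So $\Phi(z)>\Phi(z')$.

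Let $\bar\Phi$ be the average of these two values. Since $|\Phi|\le3\lambda$, the choices $\alpha=\lambda\nu-\bar\Phi\one$ and $\alpha_0=\lambda\nu_0$ are bounded by $4\lambda=e_1/2$. As $\langle v,\one\rangle=1$, the right side of \eqref{eq:difference} equals $\Phi-\bar\Phi$. This proves \eqref{eq:separate}.

\emph{Separating two compact sets.}
Fix $z'\in Z^-$. By \eqref{eq:separate} and compactness of $Z^+$, there is a finite set of disasters whose largest target exceeds $b_{t_0}$ on $Z^+$ and is below $b_{t_0}$ at $z'$. To ensure that the set is nonempty, include the disaster with $t_0$ periods of income $y$, whose target is always below $b_{t_0}$. The largest target stays below $b_{t_0}$ on a neighborhood of $z'$. Finitely many such neighborhoods cover $Z^-$; call the corresponding sets $\mathcal C_1,\dots,\mathcal C_k$.

Prefixing a disaster by one period of income $y$ changes its target from $\tau$ to $(c_1-y+\tau)/R$. This is the recursion \eqref{eq:b}. Form $\cD_{t_0+i}$ by prefixing $i$ such periods to each disaster in $\mathcal C_i$. Each new difference from $b_{t_0+i}$ is $R^{-i}$ times the old difference from $b_{t_0}$, so all signs are preserved.

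Take any $T\ge t_0+k$. For each remaining $t\le T$, let $\cD_t$ contain only the disaster with $t+1$ periods of income $y$. Then $\tau_t-b_t=R^{-t}((c_1-y)/R-b_0)>0$ on $Z$, and $\tau_0=(c_1-y)/R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
By changing the units of each type of labor, we may assume $L=\one$.

\emph{Step 1: a countable library.}
Apply Theorem~\ref{thm:finite}, with the one-state benchmark $\ell^\circ=\one$, to every $m$, every box with rational endpoints, every rational polynomial positive on that box, and every rational accuracy. List the resulting economies as \emph{blocks} $i=1,2,\dots$, repeating each infinitely often. Block $i$ has a box $Z_i$, a utility $u_i$, a chain $(P_i,\pi_i)$, a continuous supply $A_i$, and a state $o_i$ satisfying \eqref{eq:reset}.

In each block, at each $z\in Z_i$, apply Lemma~\ref{lem:marginal}(c) with $a=0$ and $c=\min_sy_s$. It gives $W_s'<u_i'(\min_sy_s)$. So a household with cash at least $\min_sy_s$ consumes at least that amount. Savings are bounded as well. There is therefore a compact interval $X_i=[\underline x_i,\overline x_i]\subset(0,\infty)$ containing all cash and consumption levels of households that start without assets, at every $z\in Z_i$.

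Since consumption is positive, the envelope theorem \cite{bs} identifies $V_s'$ with the marginal utility of optimal consumption. Writing $C_t=x_t-a_t$, these households satisfy
\begin{equation}\label{eq:euler}
u_i'(C_t)\ge\gamma R\,\EE_tu_i'(C_{t+1}),\qquad\text{with equality if }a_t>0.
\end{equation}

\emph{Step 2: one utility.}
Choose scales $\lambda_i\ge1$ growing so fast that the intervals $\lambda_iX_i$ are disjoint, ordered and tend to infinity. Multiply the endowments of block $i$ by $\lambda_i$. We may also require every scaled coordinate to exceed $2$ and all scaled coordinates of earlier blocks.

Choose $\nu_i>0$ decreasing so fast that
\[
\nu_{i+1}u_{i+1}'(0)<\nu_iu_i'(\overline x_i),\qquad
\nu_iu_i'(0)\lambda_{i+1}\underline x_{i+1}\le2^{-i}.
\]
Set $u_\gamma'(c)=\nu_iu_i'(c/\lambda_i)$ on $\lambda_iX_i$. By the first inequality, this extends to a positive $C^\infty$ function on $[0,\infty)$ with negative derivative. By the second, the extension is integrable. Its integral $u_\gamma$ is a bounded smooth utility that depends only on $\gamma$.

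\emph{Step 3: a series for the target.}
Given $Z$ and $f$, put $f_1=2f$. Suppose that $f_k$ is positive and continuous. By the Tietze and Weierstrass theorems, there is an unused block whose box contains $Z$ and whose supply is within $2^{-k-1}\min f_1$ of $f_k$ on $Z$. Relabel this block, with its constants, by $k$, and put $f_{k+1}=2f_k-A_k$.

Then $|f_{k+1}-f_k|\le2^{-k-1}\min f_1$. All $f_k$ thus stay within $\frac12\min f_1$ of $f_1$, so they are positive and uniformly bounded. Iterating $f_k=(A_k+f_{k+1})/2$ gives
\begin{equation}\label{eq:series}
f=\sum_{k\ge1}2^{-k-1}A_k\quad\text{on }Z.
\end{equation}

\emph{Step 4: one income process.}
Put $n_k=2^{-k-1}/\lambda_k$ and $n_0=1-\sum_{k\ge1}n_k\ge1/2$. Take the chosen scaled blocks and add a \emph{hub} state with endowment $\one/(2n_0)$. Let $\epsilon_k\in(0,1)$ be small numbers, fixed in Step~5.

From $o_k$, move to the hub with probability $\epsilon_k$, and otherwise follow $P_k(o_k,\cdot)$. From the hub, enter block $k$ with probability $n_k\pi_k(o_k)\epsilon_k/n_0$, drawing the state from $P_k(o_k,\cdot)$. These probabilities sum to less than one; otherwise stay at the hub.

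The flows between the hub and each block balance. Hence the law with mass $n_0$ at the hub and $n_k\pi_k$ on block $k$ is stationary. The chain is irreducible, and so positive recurrent. Its endowments are distinct, with mean $\frac12\one+\sum_kn_k\lambda_k\one=\one$.

\emph{Step 5: optimality.}
Fix $z\in Z$ and start a household without assets in any state. Let it save nothing at the hub. In block $k$, let it follow that block's optimal policy, scaled by $\lambda_k$. It saves nothing at $o_k$, so it always enters and leaves the hub without assets. In block $k$, its cash and consumption stay in $\lambda_kX_k$.

This plan satisfies \eqref{eq:euler} for $u_\gamma$:
\begin{itemize}
\item At block states other than $o_k$, the condition is inherited by scaling.
\item At $o_k$, saving is zero, and \eqref{eq:reset} gives a positive slack uniformly in $z$. The new transition adds at most $\epsilon_ku_\gamma'(0)$ to the right side. Choose $\epsilon_k$ to make this smaller than the scaled slack.
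\item At the hub, saving is zero and consumption is at most $w$. Next period's consumption is either the same or, by Step~1, at least $2w$.
\end{itemize}
Let $(\widetilde C_t,\tilde a_t)$ be any other feasible plan from the same initial state. Concavity and summation by parts give
\begin{align*}
\EE\sum_{t=0}^n\gamma^t\big(u_\gamma(\widetilde C_t)-u_\gamma(C_t)\big)
&\le\EE\sum_{t=0}^{n-1}\gamma^t\big(u_\gamma'(C_t)-\gamma R\,\EE_tu_\gamma'(C_{t+1})\big)(a_t-\tilde a_t)\\
&\qquad+\gamma^n\EE\big[u_\gamma'(C_n)(a_n-\tilde a_n)\big]\\
&\le\gamma^nu_\gamma'(0)\,\EE a_n.
\end{align*}
The last expression tends to zero by \eqref{eq:growth}. So the plan is optimal, and it is the only optimal plan because $u_\gamma$ is strictly concave.

Lemma~\ref{lem:renewal}, applied to the hub, shows that the stationary law of $(x_t,s_t)$ is unique. By the balance of flows, it has mass $n_0$ at the hub and $n_k$ times the scaled stationary law on block $k$. The supply is therefore $\sum_kn_k\lambda_kA_k$, which equals $f$ by \eqref{eq:series}.

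For the last assertion, use a single block with $|A_1-2f|<2\eps$, and put $n_1=1/(2\lambda_1)$ and $n_0=1-n_1$. The same argument gives a finite process with mean $\one$ and supply $A_1/2$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:map}]
Let $\varphi:I^d\to(0,\infty)^d$ be continuous. Since $\mathsf w$ is strictly increasing, the map $K\mapsto(\mathsf R(K_i),(\mathsf w(K_j))_{j\le d})$ is a homeomorphism from $I^d$ onto a compact subset of $\cZ_d$. Regard $\varphi_i$ as a function on this subset, and apply Theorem~\ref{thm:exact} with $L=\one/d$ to population $i$. Every sector then has one unit of labor, and $\cM=\varphi$.

For a nonempty closed set $E$, take $\varphi(K)=K+\operatorname{dist}(K,E)\one$. For the empty set, take $\varphi(K)=K+\one$.

For the last claims, take $d=1$ and choose $\varphi$ so that $\varphi(K)-K$ has strictly alternating signs at $k+1$ points. Apply Theorem~\ref{thm:finite}, with a benchmark of mean one and an accuracy that preserves these signs. Parts (i) and (iv) and the intermediate value theorem give the equilibria.
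\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Write $I=[K_-,K_+]$. Apply Theorem~\ref{thm:finite} to the constant targets $K_-+\eps/2$ and $K_+-\eps/2$. Use a common utility, a common benchmark of mean one, and accuracy $\eps/(2n)$.

The two market maps are continuous and send $I$ into $[K_-,K_-+\eps]$ and $[K_+-\eps,K_+]$, respectively. So each has a fixed point, and the two sets of fixed points are at distance at least $|I|-2\eps$. The events that an estimate is closer than $|I|/2-\eps$ to the respective sets are disjoint. The two laws of the data are within $\eps$ in total variation, so the two success probabilities sum to at most $1+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ppad}]
An instance of \textsc{Pure-Circuit} is a set of nodes, each the output of exactly one gate, where the nodes of a gate are distinct. A solution assigns values in $\{0,1,\bot\}$ subject to these rules:
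\begin{itemize}
\item NOT negates an input in $\{0,1\}$.
\item NOR outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
\item PURIFY has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input when the input lies in $\{0,1\}$.
\end{itemize}
Finding a solution is PPAD-complete, even if each node is an input of at most one gate \cite{pure}.

Create one sector for each node, and identify $I$ affinely with $[0,1]$. Read values at most $0.1$ as $0$, values at least $0.9$ as $1$, and all others as $\bot$. Put $g_{a,b}(x)=\min\{1,(x-a)_+/(b-a)\}$. Represent the three gates by
\[
1-g_{0.4,0.6}(x),\qquad 1-g_{0.4,0.6}(\max\{x,x'\}),\qquad
\big(g_{0.2,0.4}(x),\,g_{0.6,0.8}(x)\big).
\]
This defines a continuous map $\varphi:I^d\to I^d$. Every $K$ with $\|\varphi(K)-K\|_\infty\le|I|/10$ reads as a solution.

Population $i$ supplies mean labor $1/3$ to each input sector of the gate that outputs $i$. Each sector receives labor from at most two other populations. Its own population supplies the remainder of one unit, namely $1$, $2/3$ or $1/3$.

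The wages earned by population $i$ determine the capital stocks of its input sectors, and hence $\varphi_i(K)$. By Theorem~\ref{thm:exact}, a finite income process approximates this function within $|I|/20$. There are four output functions and three possible remainders, so a fixed list of twelve processes suffices. The economy is written down in polynomial time, and $\|\cM-\varphi\|_\infty\le|I|/20$.

A Brouwer fixed point of $\varphi$ meets the required tolerance. Conversely, every point that meets it satisfies $\|\varphi(K)-K\|_\infty\le|I|/10$ and solves the instance.
\end{proof}

\section{Supporting Lemmata}\label{app:support}

The following facts hold for every utility, income process and $z\in\cZ_m$. They do not need $\ell$ to be injective.

\begin{lemma}\label{lem:dp}
The value functions are finite, concave, increasing and $u'(0)$-Lipschitz, and they satisfy \eqref{eq:bellman}. A plan is optimal if and only if it almost surely maximizes $Q$ at every date. For a fixed finite chain, $V$ and $Q$ are jointly continuous in their arguments and in $(z,\ell,u)$. Here $u$ ranges over utilities with a common Lipschitz bound, under uniform convergence.
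\end{lemma}

\begin{proof}
Stationarity of $\pi$ gives $\EE_sy_{s_t}\le\langle\omega,L\rangle/\pi(s)$. So every plan started at $(x,s)$ satisfies
\begin{equation}\label{eq:growth}
\EE x_t\le R^t\Big(x+\frac{\langle\omega,L\rangle}{r\pi(s)}\Big).
\end{equation}
Since $0\le u(c)\le u'(0)c$, expected discounted utility after date $n$ is $O((\gamma R)^n)$, uniformly over plans. Thus $V$ is the limit of the finite-horizon values. By induction, these are concave, increasing and $u'(0)$-Lipschitz, because $\gamma R<1$. These properties and the Bellman recursion pass to the limit.

By \eqref{eq:growth} and the tail bound, $\gamma^n\EE V_{s_n}(x_n)\to0$ for every plan. The loss of a plan therefore telescopes to $\EE\sum_t\gamma^t(V_{s_t}(x_t)-Q_{s_t}(x_t,a_t))$. This gives the characterization of optimal plans.

For a finite chain, the finite-horizon values are jointly continuous by Berge's theorem. The tail bound is locally uniform in all parameters, so $V$ and $Q$ are jointly continuous too.
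\end{proof}

\begin{lemma}\label{lem:marginal}
For all $c,a\ge0$ and every state $s$:
\begin{enumerate}
\item[(a)] $u'(c+a)\le V_s'(c+a)\le\max\{u'(c),W_s'(a)\}$.
\item[(b)] If $u'\ge\beta$ on $[0,c)$ and $W_s'\ge\beta$ on $[0,a)$, then $V_s'\ge\beta$ on $[0,c+a)$.
\item[(c)] If $ra+y_{s'}\ge c$ for all $s'$, then $V_s'(c+a)\le u'(c)$ and $W_s'(a)\le\gamma Ru'(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extra cash can be consumed, which gives the lower bound. For the upper bound, let $(\tilde c,\tilde a)$ be an optimal split of $c+a+h$. Then $(\tilde c-c)_++(\tilde a-a)_+\ge h$. Removing a total of $h$ from these two excesses gives a split of $c+a$ and loses at most $h\max\{u'(c),W_s'(a)\}$.

(b) Let $x+h\le c+a$, and let $(\tilde c,\tilde a)$ be an optimal split of $x$. Then $(c-\tilde c)_++(a-\tilde a)_+\ge h$. Adding a total of $h$ within these two shortfalls gains at least $\beta h$.

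(c) Put $\beta=\sup_sV_s'(c+a)\le u'(0)$. Since $Ra+y_{s'}\ge c+a$, we have $W_s'(a)\le\gamma R\beta$. Part (a) gives $\beta\le\max\{u'(c),\gamma R\beta\}$, and hence $\beta\le u'(c)$.
\end{proof}

\begin{lemma}\label{lem:renewal}
Let $u$ be smooth. Suppose there is a state $o$ such that an optimizing household that starts without assets, in any state, saves nothing at each visit to $o$. Then $(x_t,s_t)$ has a unique stationary law. Its mean saving is the ratio \eqref{eq:cycle} for a cycle that leaves $o$ without assets.
\end{lemma}

\begin{proof}
We first show that saving reaches zero with positive probability from every initial condition. Let $\partial_-$ denote the left derivative. If the optimal saving $a$ at $(x,s)$ is positive, a small loss of cash can be taken out of saving. Hence
\[
\partial_-V_s(x)\le\gamma R\sum_{s'}P(s,s')\,\partial_-V_{s'}(Ra+y_{s'}).
\]
If saving were almost surely positive at all dates, iteration would give $\partial_-V_s(x)\le(\gamma R)^tu'(0)$ for all $t$. This contradicts $\partial_-V_s(x)\ge u'(x)>0$.

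By the hypothesis and irreducibility, the set on which $s=o$ and saving is zero is therefore accessible from every point. It is an atom, since the next transition does not depend on the point in the set. Its mean return time is $1/\pi(o)<\infty$. A chain with an accessible atom of finite mean return time has a unique stationary law, namely the normalized occupation measure of a cycle \cite[Chapter~10]{meyn}. This gives both claims.
\end{proof}

\end{document}
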